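# Sharp stability of topological signatures through graph approximations of metric trees and geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandaele, Rieck, Saeys and De Bie bounded the bottleneck distance between the 0-dimensional persistence diagrams of a $c$-Lipschitz function on a metric tree and of a function on a graph approximating that tree. Their bound is $\epsilon_f+c(\epsilon+\max\{\epsilon/2,w\})$, where $\epsilon$ bounds the metric distortion, $w$ the edge weights, and $\epsilon_f$ the error in the function values. We prove the optimal bound $\epsilon_f+\frac c2\max\{3\epsilon,w+\epsilon\}$ for all compact geodesic spaces and finite graphs. For compact metric trees we also bound the universal distance between Reeb graphs, which for piecewise linear functions dominates every stable distance. The optimal bound for it is $\epsilon_f+c\max\{3\epsilon/2,(2w+5\epsilon)/4\}$, which never exceeds the earlier bottleneck bound. Finally, when $c$ and $\epsilon$ are known, a modified filtration recovers the 0-dimensional diagram within $\epsilon_f+c\epsilon/2$, and no method has a smaller worst-case error.

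*Keywords:* Topological data analysis, Persistent homology, Proximity graphs, Metric trees, Reeb graphs

## 1. Introduction

The leaves and branch points of a tree-shaped data set can be detected by filtering a proximity graph with a suitable function, such as the eccentricity. The resulting *topological signature* is useful when it is close to the signature of the underlying space. Vandaele et al. [13, Theorem 2.2] gave such a guarantee for an arbitrary graph approximating a metric tree. In the notation of Definition 1.1 below, it reads

$$d_{\mathrm b}(f,g)\le \epsilon_f+c\left(\epsilon+\max\left\{\tfrac{\epsilon}{2},w\right\}\right).\tag{1}$$

This leaves three questions. The first is whether the space must be a tree. The authors expected an extension to length spaces when $\epsilon$ is small relative to the convexity radius [13, Remark 2.2]. The second is what the best bound is. The third is how much structure survives the approximation, since a 0-dimensional diagram forgets how branches are attached and does not see spurious loops in the graph. We address all three.

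### 1.1. Contributions

All results concern compact geodesic spaces, finite connected graphs, and a $c$-Lipschitz function $f$ on the space.

- We extend (1) to all such spaces, with no condition on the convexity radius and with the optimal constant (Theorem 2.1).
- For metric trees, we replace the bottleneck distance in (1) by the universal distance between Reeb graphs, again with the optimal constant (Theorem 2.2). This is our main result.
- We improve the bounds of [13] for the eccentricity and the normalized centrality (Corollary 2.1).
- For known $c$ and $\epsilon$, we give a filtration whose error does not depend on $w$ and is optimal among all methods (Theorem 2.3).
- We prove these optimality claims for all positive parameter values (Theorem 3.1).

Each bound has the form $\epsilon_f+cB$, with $B$ as follows.

| Space | Distance | Arbitrary $g$ | $c$-Lipschitz $g$ |
|---|---|---|---|
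| tree, from [13] | bottleneck | $\epsilon+\max\{\epsilon/2,w\}$ | the same |
| geodesic | bottleneck, merge tree | $\frac12\max\{3\epsilon,w+\epsilon\}$ | $\frac12(w+\epsilon)$ |
| tree | universal | $\max\{\frac32\epsilon,\frac12w+\frac54\epsilon\}$ | $\frac12w+\epsilon$ |
| geodesic | universal | $\frac12w+2\epsilon$ (†) | $\frac12w+\epsilon$ |

We prove every entry in the last three rows optimal, except (†). For arbitrary $g$, the second and third rows are strictly smaller than (1) when $w>\epsilon/2$. When $w\le\epsilon/2$ they equal (1), whose constant is then already optimal.

### 1.2. Background on persistent homology

Throughout, $(X,d)$ is a compact geodesic space. It is a *metric tree* if any two points $x,y$ are joined by a unique arc $[x,y]$. In a metric tree, two points lie in different components of $X\setminus\{z\}$ exactly when $z$ is interior to the arc between them. Hence a subset is connected exactly when it contains the arc between any two of its points.

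The graph $G=(V,E)$ is finite and connected, with positive weights and shortest path metric $d_G$. In its realization $|G|$, the segment $|uv|$ has the weight of the edge $uv$ as its length. Functions on $V$ are extended linearly to $|G|$.

**Definition 1.1.** An *$\epsilon$-correspondence* is a set $C\subseteq X\times V$ that projects onto both factors and satisfies $|d(x,y)-d_G(u,v)|\le\epsilon$ for all $(x,u),(y,v)\in C$. Let $f:X\to\mathbb R$ and $g:V\to\mathbb R$. We call $(G,g)$ an *approximation* of $(X,f)$ with parameters $\epsilon,w,c>0$ and $\epsilon_f\ge0$ if

- all edge weights are at most $w$,
- $f$ is $c$-Lipschitz, and
- there is an $\epsilon$-correspondence $C$ with $|f(x)-g(u)|\le\epsilon_f$ for all $(x,u)\in C$.

Let $X_t=\{f\le t\}$, and let $G_t$ be the subgraph induced by $\{g\le t\}$. We write $d_{\mathrm b}(f,g)$ for the bottleneck distance between the 0-dimensional persistence diagrams of these filtrations.

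An *$\eta$-interleaving* of their merge trees [9] consists of maps $\pi_0(X_t)\to\pi_0(G_{t+\eta})$ and $\pi_0(G_t)\to\pi_0(X_{t+\eta})$ between sets of path components. These must commute with the maps induced by inclusion, and their composites must be induced by inclusion. The infimum of such $\eta$ is $d_{\mathrm I}(f,g)$.

For $s<t$, the set $X_s$ is covered by finitely many balls contained in $X_t$, so $H_0(X_s)\to H_0(X_t)$ has finite rank. The algebraic stability theorem [5] says that $\eta$-interleaved modules with this property have diagrams at bottleneck distance at most $\eta$. Thus $d_{\mathrm b}\le d_{\mathrm I}$.

A continuous surjection between compact Hausdorff spaces is *monotone* if its fibers are connected. Preimages of connected sets are then connected, so monotone maps compose. The *Reeb graph* $\mathcal R_f$ is obtained by collapsing each component of each level set of $f$. The quotient map is monotone, and $f$ descends to $\mathcal R_f$. For general $f$, this quotient need not be a finite graph.

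**Definition 1.2.** The *universal distance* is
$$d_{\mathrm U}(f,g)=\inf\|f\circ\alpha-g\circ\beta\|_\infty ,$$
taken over compact Hausdorff spaces $Z$ and monotone maps $\alpha:Z\to\mathcal R_f$ and $\beta:Z\to\mathcal R_g$.

Bauer, Landi and Mémoli [2] introduced this distance for piecewise linear (PL) spaces and maps, and proved that it is the largest stable distance between Reeb graphs. It therefore dominates their interleaving distance, their functional distortion distance, and the bottleneck distance between their extended persistence diagrams. If $X$ is a finite metric graph and $f$ is PL, the spaces and maps in our upper bounds are PL, while our lower bounds hold for every $Z$. Our results thus apply to the distance of [2] as well. In this case $d_{\mathrm I}\le d_{\mathrm U}$, because $\beta\alpha^{-1}$ and $\alpha\beta^{-1}$ send connected sets to connected sets and so induce an interleaving.

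### 1.3. Related work

*Functions on sampled spaces.* Chazal et al. [6] estimate the persistence of a Lipschitz function through Rips complexes, and Carrière et al. [4] prove a stability result for such filtrations under a convexity radius condition. Oudot and Waas [10] treat function-Rips complexes in all dimensions, near spaces with curvature bounded above. Pegoraro et al. [11] build confidence regions for Reeb graphs through the interleaving distance. Like [13], we take the graph as given. The exception is Theorem 2.3, which modifies the Rips graph estimator of [6].

*Comparing metric graphs.* Dey et al. [7] proved Gromov–Hausdorff stability for the diagrams of distance functions on metric graphs, and Solomon [12] considered extended persistence on simplicial complexes. Neither assumes a convexity radius, and transporting paths through a correspondence, as in Theorem 2.1(i), is a standard idea in this line of work. Remark 2.1 improves the constants of [7]. The possibility of passing from diagrams to merge trees was noted in [13, Remark 2.1].

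*The universal distance.* Bauer et al. [1] show that $d_{\mathrm U}$ is at most five times the Reeb interleaving distance and three times the functional distortion distance, and that both factors are tight. They construct $Z$ as a union of products of connected sets. We borrow this device, but build $Z$ directly from the metric correspondence and so avoid those factors.

*Tree-decompositions.* Berger and Seymour [3] relate quasi-isometry to a tree with tree-decompositions whose bags have bounded diameter. Diestel and Müller [8] study decompositions with connected bags. The proof of Theorem 2.2 constructs a decomposition with both properties, indexed by the points of $X$.

## 2. Persistent homology through graph approximations

Fix an approximation $(G,g)$ of $(X,f)$ with correspondence $C$, and put
$$A_u=\{x:(x,u)\in C\},\qquad r=\tfrac12(w+\epsilon).$$
Replacing $C$ by its closure preserves the hypotheses. We may therefore assume that the $A_u$ form a finite cover of $X$ by nonempty closed sets of diameter at most $\epsilon$.

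Call a closed set $R\subseteq X\times|G|$ a *coupling* if its slices over all points of $X$ and of $|G|$ are nonempty and connected. Both projections of a coupling are monotone, so
$$d_{\mathrm U}(f,g)\le\max_{(x,p)\in R}|f(x)-g(p)|.\tag{2}$$

### 2.1. Stability through graph approximations of geodesic spaces

Set $\kappa=1$ if $g$ is $c$-Lipschitz for $d_G$, and $\kappa=3$ otherwise. Let $Q_v$ be the closed ball of radius $\epsilon/2$ about the vertex $v$ in $|G|$.

**Lemma 2.1.**

(a) *If a connected set $K\subseteq X$ meets $A_u$ and $A_v$, there is a sequence $u=u_0,\dots,u_k=v$ with $K\cap A_{u_i}\cap A_{u_{i+1}}\ne\emptyset$ for all $i<k$. Moreover, $d_G(u_i,u_{i+1})\le\epsilon$, so a shortest path between these vertices lies in $Q_{u_i}\cup Q_{u_{i+1}}$.*

(b) *If $x\in A_v$ and $p\in Q_v$, then $|f(x)-g(p)|\le\epsilon_f+\kappa c\epsilon/2$.*

*Proof.* (a) If there were no such sequence, the sets $K\cap A_z$ would split $K$ into two disjoint, nonempty, relatively closed parts. Vertices corresponding to a common point are at distance at most $\epsilon$.

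(b) For a vertex $q$, comparison with a point of $A_q$ gives
$$|f(x)-g(q)|\le\epsilon_f+c\,(d_G(v,q)+\epsilon).$$
If $g$ is $c$-Lipschitz, comparison with $g(v)$ gives the bound $\epsilon_f+c\,d_G(v,q)$ instead. Along an edge, the left side is convex and the distance from $v$ is concave. Both inequalities therefore extend to all $q\in|G|$. Take $q=p$. □

**Theorem 2.1.** *Let $X$ be a compact geodesic space, and $(G,g)$ an approximation of $(X,f)$. Then*

(i) $\;d_{\mathrm b}(f,g)\le d_{\mathrm I}(f,g)\le\epsilon_f+\frac c2\max\{\kappa\epsilon,\,w+\epsilon\}$,

(ii) $\;d_{\mathrm U}(f,g)\le\epsilon_f+\frac c2(\kappa\epsilon+w+\epsilon)$.

*Proof.* (i) Let $\eta$ be the stated bound. Send the component of $x$ in $X_t$ to the component of $u$ in $G_{t+\eta}$, where $x\in A_u$. To see that this is well defined, suppose that a path $K\subseteq X_t$ joins $x\in A_u$ to $y\in A_v$. Lemma 2.1(a) gives a walk from $u$ to $v$, and by Lemma 2.1(b) this walk lies in $G_{t+\eta}$.

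Conversely, send the component of $u$ in $G_t$ to the component of $x\in A_u$ in $X_{t+\eta}$. Suppose that $u,v$ are equal or adjacent in $G_t$, and that $x\in A_u$ and $y\in A_v$. Then $d(x,y)\le2r$, so every point of a geodesic from $x$ to $y$ is within $r$ of an endpoint. On this geodesic, $f\le t+\epsilon_f+cr\le t+\eta$. This map is thus well defined too.

Both maps are given by the same relation $C$. They therefore commute with inclusions, and their composites are induced by inclusion.

(ii) Let $U_v=\{x:d(x,A_v)\le r\}$. This closed set is a union of balls that pairwise intersect, since $\epsilon\le2r$. Hence it is connected. For each edge $uv$, choose a midpoint $m_{uv}$ between a point of $A_u$ and a point of $A_v$. Then $m_{uv}\in U_u\cap U_v$. Define
$$R=\bigcup_{v\in V}U_v\times Q_v\ \cup\bigcup_{uv\in E}\{m_{uv}\}\times|uv|.$$

The slice over $x\in X$ contains the balls $Q_v$ for which $A_v$ meets the closed ball of radius $r$ about $x$. Their union is nonempty, and it is connected by Lemma 2.1(a). The rest of the slice consists of edges whose endpoints lie in this union.

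Now take $p\in|G|$, and a vertex $v$ within $\epsilon/2$ of $p$. All vertices on a shortest path from $v$ to $p$ are within $\epsilon/2$ of $p$, and the sets $U$ of consecutive vertices intersect. Inside the slice over $p$, this connects $U_v$ to $U_p$ if $p$ is a vertex, and to $m_{uu'}$ if $p$ is interior to the edge $uu'$. So $R$ is a coupling.

On $U_v\times Q_v$, Lemma 2.1(b) gives $|f-g|\le cr+\epsilon_f+\kappa c\epsilon/2$. On $\{m_{uv}\}\times|uv|$, we have $|f-g|\le cr+\epsilon_f$. Apply (2). □

**Remark 2.1.** Let $X$ and $Y$ be finite metric graphs with $c$-Lipschitz PL functions that differ by at most $\epsilon_f$ on an $\epsilon$-correspondence. Subdivide $Y$ into edges of length at most $\theta$ on which its function is linear, and replace each point of $Y$ by its nearest vertices. This adds at most $\theta$ to $\epsilon$ and $c\theta$ to $\epsilon_f$. Letting $\theta\to0$ in Theorem 2.1 gives
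$$d_{\mathrm b}\le\epsilon_f+c\epsilon/2,\qquad d_{\mathrm U}\le\epsilon_f+c\epsilon.$$

For the distance functions from two corresponding base points, and for their negatives, we have $c=1$ and $\epsilon_f=\epsilon$. Let $\delta$ be the Gromov–Hausdorff distance, normalized as half the infimal distortion. The persistence distortion distance of [7] is then at most $3\delta$, and at most $4\delta$ if 1-dimensional extended diagrams are included. The bounds in [7] are $6\delta$ and $18\delta$.

### 2.2. A universal stability result for metric trees

For arbitrary $g$, the bound in Theorem 2.1(ii) can exceed (1). On a tree there is a more economical coupling. Put
$$\rho=\max\left\{\frac{3\epsilon}2,\ \frac{2w+5\epsilon}4\right\}.$$

**Theorem 2.2.** *Let $X$ be a compact metric tree, and $(G,g)$ an approximation of $(X,f)$. Then*
$$d_{\mathrm U}(f,g)\le\epsilon_f+c\rho .$$
*This bound is achieved by a coupling that depends only on $X$, $G$, $C$, $\epsilon$ and $w$.*

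Choose $x_u\in A_u$ for each vertex $u$. For $x\in X$, let
$$N_x=\{u\in V:d(x,x_u)\le\rho\}.$$
The value of $\rho$ comes from the following lemma.

**Lemma 2.2.** *Let $X$ be a metric tree, and let $u,v$ be equal or adjacent vertices. Let $a\in A_u$, $b\in A_v$, and $x\in[a,b]\cap A_z$ for some $z\in V$. Let $P$ and $P'$ be shortest paths from $u$ and from $v$ to $z$. Then at least one of $P,P'$ has all its vertices in $N_x$.*

*Proof.* The lengths of the two paths satisfy
$$\ell\le d(a,x)+\epsilon,\qquad \ell'\le d(b,x)+\epsilon.$$
Since $d(a,x)+d(b,x)=d(a,b)\le w+\epsilon$, we get $\ell+\ell'\le w+3\epsilon$.

Suppose that vertices $p\in P$ and $p'\in P'$ both lie outside $N_x$. If $x\in[a,x_p]$, then
$$d(a,x)+2d(x,x_p)=d(a,x_p)+d(x_p,x)\le\ell+2\epsilon\le d(a,x)+3\epsilon .$$
This gives $d(x,x_p)\le3\epsilon/2\le\rho$, which is false. So $a$ and $x_p$ lie in the same component of $X\setminus\{x\}$. The same holds for $b$ and $x_{p'}$. These two components differ because $x\in[a,b]$. Hence $x\in[x_p,x_{p'}]$ and $d(x_p,x_{p'})>2\rho$.

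On the other hand, $p$ and $p'$ lie on a closed walk of length at most $\ell+\ell'+w\le2w+3\epsilon$. Therefore
$$d(x_p,x_{p'})\le d_G(p,p')+\epsilon\le w+\tfrac52\epsilon\le2\rho,$$
a contradiction. □

*Proof of Theorem 2.2.* Apply Lemma 2.2 with $u=v$ and $a=b=x$. It shows that all vertices corresponding to $x$ lie in one component of the subgraph induced by $N_x$. Let $S_x$ be the vertex set of this component. The lemma then yields:

($*$) If $u,v$ are equal or adjacent, $a\in A_u$, $b\in A_v$ and $x\in[a,b]$, then $u\in S_x$ or $v\in S_x$.

Define $F_u=\{x:u\in S_x\}$. This set contains $A_u$ and lies within $\rho$ of $x_u$. We establish three further properties.

*Each $F_u$ is closed.* It is the union, over the finitely many paths $u=p_0,\dots,p_k$ in $G$, of the closed sets
$$\{x\in A_{p_k}:d(x,x_{p_j})\le\rho\text{ for all }j\}.$$

*Each $F_u$ is connected.* Let $x\in F_u$ and $y\in[x,x_u]$ with $y\neq x$. It suffices to show that $y\in F_u$. Take a path $u=p_0,\dots,p_k$ in $N_x$ with $x\in A_{p_k}$. Let $H$ be the component of $X\setminus\{y\}$ containing $x$, so that $x_u\notin H$. Let $i$ be the largest index for which $x_{p_0},\dots,x_{p_i}$ all lie outside $H$. For $j\le i$ we have $y\in[x,x_{p_j}]$, and hence $p_j\in N_y$.

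- If $i<k$, then $y\in[x_{p_i},x_{p_{i+1}}]$. By ($*$), $p_i$ or $p_{i+1}$ lies in $S_y$. Since these vertices are adjacent and $p_i\in N_y$, we get $p_i\in S_y$.
- If $i=k$, then $y\in[x_{p_k},x]$, and both endpoints lie in $A_{p_k}$. Again ($*$) gives $p_i\in S_y$.

In both cases, the path $p_0,\dots,p_i$ in $N_y$ shows that $u\in S_y$.

*For each edge $uv$, the set $F_u\cap F_v$ is nonempty and connected.* By ($*$), the closed sets $F_u$ and $F_v$ cover the arc $[x_u,x_v]$. Both meet this arc, so they intersect. An intersection of connected subsets of a tree is connected.

Now define the closed set
$$R=\bigcup_{u\in V}F_u\times\{u\}\ \cup\bigcup_{uv\in E}(F_u\cap F_v)\times|uv|.$$
Its slice over $x\in X$ is the realization of the connected subgraph induced by $S_x$. Its slices over points of $|G|$ are the sets $F_u$ and $F_u\cap F_v$. Thus $R$ is a coupling.

For $x\in F_u$,
$$|f(x)-g(u)|\le c\,d(x,x_u)+\epsilon_f\le c\rho+\epsilon_f.$$
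The same bound holds over the edges by linear interpolation. Apply (2). □

We next turn to the two functions used in [13]. These are the *eccentricity* $\mathcal E_X=\max_{y}d(\cdot,y)$ and the *normalized centrality* $\mathscr C_X=(\mathcal E_X^{\max}-\mathcal E_X)/D$, where $D=\mathcal E_X^{\max}-\mathcal E_X^{\min}$. They are defined in the same way on $(V,d_G)$.

**Corollary 2.1.** *Let $X$ be a compact geodesic space admitting an $\epsilon$-correspondence with a graph $G$ whose weights are at most $w$. Then*
$$d_{\mathrm b}(-\mathcal E_X,-\mathcal E_G)\le\frac{w+3\epsilon}2,\qquad d_{\mathrm b}(\mathscr C_X,\mathscr C_G)\le\frac{w+5\epsilon}{2D},$$
*where the second inequality requires both eccentricities to be nonconstant.*

*Proof.* Both eccentricities are 1-Lipschitz, and they differ by at most $\epsilon$ on $C$. Theorem 2.1(i) with $\kappa=1$ gives the first bound.

For the second, put $\tilde g=\mathcal E_X^{\max}-D\mathscr C_G$. Then
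$$\tilde g-\mathcal E_G=(1-\mathscr C_G)(\mathcal E_X^{\max}-\mathcal E_G^{\max})+\mathscr C_G(\mathcal E_X^{\min}-\mathcal E_G^{\min}),$$
which is at most $\epsilon$ in absolute value. Hence $d_{\mathrm b}(-\mathcal E_X,-\tilde g)\le(w+5\epsilon)/2$. The map $t\mapsto(\mathcal E_X^{\max}+t)/D$ takes these two functions to $\mathscr C_X$ and $\mathscr C_G$. □

For a tree, $D$ is the radius, and [13, Corollary 2.1] gives $\max\{\epsilon/2,w\}+2\epsilon$ and $(\max\{\epsilon/2,w\}+5\epsilon)/D$. Our first bound is strictly smaller, and our second is at most half as large.

### 2.3. An optimal filtration

If $c$ and $\epsilon$ are known, the same data support a better signature. Let $G^*_t$ have vertex set $\{g\le t\}$, with an edge between distinct $u,v$ whenever
$$d_G(u,v)\le\epsilon\quad\text{and}\quad\max\{g(u),g(v)\}+\tfrac{c\epsilon}2\le t.$$

**Theorem 2.3.** *Let $X$ be a compact geodesic space, and $(G,g)$ an approximation of $(X,f)$. The merge trees of $(X_t)$ and $(G_t^*)$ are $(\epsilon_f+c\epsilon/2)$-interleaved. Their 0-dimensional diagrams are therefore within this bottleneck distance.*

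*Proof.* Let $\eta=\epsilon_f+c\epsilon/2$. We define the maps through $C$, as in Theorem 2.1(i), and need only check that they are well defined.

For a path in $X_t$, the vertices in Lemma 2.1(a) satisfy $g\le t+\epsilon_f$. Consecutive ones are thus equal or adjacent in $G^*_{t+\eta}$.

If $u$ is a vertex of $G_t^*$, a geodesic between two points of $A_u$ has length at most $\epsilon$, and so lies in $X_{t+\eta}$. If $uv$ is an edge of $G_t^*$, a geodesic from a point of $A_u$ to a point of $A_v$ has length at most $2\epsilon$. At its endpoints, $f\le t-c\epsilon/2+\epsilon_f$. It too lies in $X_{t+\eta}$. □

## 3. Extremal examples

**Theorem 3.1.** *Fix any $\epsilon,w,c,\epsilon_f>0$. None of the following bounds can be lowered, even when $X$ is a finite metric tree and $f$ is PL:*

- *the bound on $d_{\mathrm b}$ in Theorem 2.1(i), for arbitrary $g$ and for $c$-Lipschitz $g$;*
- *the bound in Theorem 2.1(ii), for $c$-Lipschitz $g$;*
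- *the bound in Theorem 2.2;*
- *the eccentricity bound in Corollary 2.1.*

*Moreover, every rule that assigns a diagram to $(G,g)$ and the four parameters has worst-case bottleneck error at least $\epsilon_f+c\epsilon/2$ over such $(X,f)$.*

The proof occupies the rest of this section. By scaling the functions, we may take $c=1$.

Each example consists of a finite metric graph $Y$, a PL function $g$ on $Y$, and a PL surjection $\pi:Y_0\to X$. Here $Y_0$ is either $Y$, or $Y$ with the interior of one edge of length $w$ removed. The map $\pi$ changes distances, measured in $Y$, by at most $\epsilon$. Also, $|g-f\circ\pi|\le\epsilon_f$ on $Y_0$.

To obtain $G$, subdivide $Y_0$ into edges of length at most $\theta\le w$ on which $g$ is linear. Let $\pi(y)$ correspond to the vertices nearest to $y$. This adds at most $\theta$ to $\epsilon$ and $O(\theta)$ to $\epsilon_f$, and leaves the signatures of $g$ unchanged. Starting from slightly smaller $\epsilon$ and $\epsilon_f$, we obtain approximations with the prescribed parameters whose errors come arbitrarily close to those computed below. The length $L$ is always taken sufficiently large.

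### 3.1. A folded interval

Let $k\in\{2,3\}$. Let $X$ be a tripod with two *legs* of length $L$ and a *spike* of length $k\epsilon/2$. Let $f$ be the distance to the branch point on the spike, and its negative on the legs.

Take $Y=[-L-\epsilon/2,L+\epsilon/2]$. The map $\pi$ sends the two outer intervals of length $L$ isometrically onto the legs. It sends $y\in[-\epsilon/2,\epsilon/2]$ to height $k(\epsilon/2-|y|)$ on the spike. Put $g=f\circ\pi+\epsilon_f$.

The distance between $\pi(y)$ and $\pi(y')$ is at least the length of the part of $[y,y']$ outside the middle interval. So distances shrink by at most $\epsilon$. For points on the same side of $0$, distances grow by at most $(k-1)\epsilon/2\le\epsilon$. For points on opposite sides, either both lie in the outer intervals and their distance shrinks, or one lies in the middle interval. In the latter case, reflecting that point keeps its image and does not increase $|y-y'|$, which reduces to the previous case.

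Each diagram has one finite off-diagonal point. For $f$ it is $(-L,0)$, and for $g$ it is $(-L+\epsilon_f,\epsilon_f+k\epsilon/2)$. Taking $k=3$ gives
$$d_{\mathrm U}(f,g)\ge d_{\mathrm b}(f,g)=\epsilon_f+\tfrac32\epsilon.\tag{3}$$

Now take $k=2$. Let $X'$ be the interval obtained from $Y$ by doubling the length of the middle interval, which changes distances by at most $\epsilon$. Let $f'$ be the function $g+\epsilon_f$ transported to $X'$. It is 1-Lipschitz, so the same pair $(G,g)$ approximates both $(X,f)$ and $(X',f')$. The finite point for $f'$ is $(-L+2\epsilon_f,2\epsilon_f+\epsilon)$, so $d_{\mathrm b}(f,f')=2\epsilon_f+\epsilon$. Any diagram is therefore at distance at least $\epsilon_f+\epsilon/2$ from one of the two true diagrams. This proves the last assertion of Theorem 3.1.

### 3.2. A shortcut with two detours

Let $h\in\{\epsilon/2,3\epsilon/4\}$, $r=(w+\epsilon)/2$, and $\ell=r+\epsilon$.

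*The tree.* It has a center $o$ and two arms $[o,a_\pm]$ of length $r$. At each of $a_\pm$, attach a spike of length $h$ and a leg of length $L$. At $o$, attach two legs of length $2L$. Put $f=d(o,\cdot)$.

*The graph.* It has a cycle formed by an edge $u_+u_-$ of length $w$ and two paths of length $\ell$ from $u_\pm$ to a vertex $o'$. Attach a leg of length $L$ at each of $u_\pm$, and two legs of length $2L$ at $o'$. The set $Y_0$ omits the interior of $u_+u_-$.

*The map.* The legs of $Y$ are sent isometrically onto the corresponding legs of $X$. Let $y_\pm(s)$ be the point at distance $s\in[0,\ell]$ from $u_\pm$ along the path to $o'$. Its image moves as follows:

- for $0\le s\le h$, it climbs the spike at $a_\pm$ with unit speed;
- for $h\le s\le\epsilon$, it returns to $a_\pm$ with constant speed;
- for $\epsilon\le s\le\ell$, it follows the arm to $o$ with unit speed.

Put $g=f\circ\pi+\epsilon_f$ on $Y_0$, and $g=r+\epsilon_f$ on $u_+u_-$. If $h=\epsilon/2$, then $g$ is 1-Lipschitz.

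*Distortion.* Legs contribute equally to distances in both spaces, so it suffices to consider the points $y_\pm(s)$.

Two points on the same side are at distance $|s-s'|$ in $Y$. If $s,s'\le\epsilon$, the distances in $X$ and in $Y$ both lie in $[0,\epsilon]$. If $s\le\epsilon\le s'$, both equal $s'-\epsilon$ plus a number in $[0,\epsilon]$. If $s,s'\ge\epsilon$, they agree.

For opposite sides, write $\lambda(s)=f(\pi(y_\pm(s)))$. The two distances are
$$d_X=\lambda(s)+\lambda(s'),\qquad d_Y=\min\{w+s+s',\ 2\ell-s-s'\}.$$
Checking the breakpoints $s=0,h,\epsilon,\ell$ gives
$$\lambda(s)\le r+s,\qquad \ell-s-\epsilon\le\lambda(s)\le\ell-s+\tfrac\epsilon2 .$$
The two upper bounds imply $d_X\le d_Y+\epsilon$. For the converse, if $s,s'\le\epsilon$, then $d_Y\le w+2\epsilon=2r+\epsilon\le d_X+\epsilon$. Otherwise we may assume $s\ge\epsilon$. Then $\lambda(s)=\ell-s$, and the lower bound on $\lambda(s')$ gives $d_Y\le d_X+\epsilon$.

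*Bottleneck distance.* The finite points of the diagram of $-f$ either have persistence $h$ or die at $0$. For $-g$, the edge $u_+u_-$ joins two legs, and produces a point of persistence $L$ that dies at $-(r+\epsilon_f)$. Hence
$$d_{\mathrm b}(-f,-g)\ge\epsilon_f+\tfrac12(w+\epsilon).$$
With $h=\epsilon/2$, this and (3) prove the optimality of Theorem 2.1(i) for both values of $\kappa$.

Similarly, $\mathcal E_X=2L+d(o,\cdot)$ and $\mathcal E_G=2L+d_G(o',\cdot)$. The long finite bars of $-\mathcal E_X$ all die at $-2L$, whereas $-\mathcal E_G$ has a bar of length $L$ that dies at $-2L-\ell$. The bottleneck distance is thus at least $\ell=(w+3\epsilon)/2$, which is the bound in Corollary 2.1.

*Universal distance.* We claim that
$$d_{\mathrm U}(f,g)\ge M:=\epsilon_f+r+h.\tag{4}$$
Here $\mathcal R_f=X$, and $\mathcal R_g$ is $Y$ with the edge $u_+u_-$ collapsed. Take $L>3M$, and suppose that monotone maps $\alpha,\beta$ satisfy $\|f\circ\alpha-g\circ\beta\|_\infty<M$.

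The set $\{g\ge2M\}$ has four components $Y_1,\dots,Y_4$, one in each leg. Each set $\alpha\beta^{-1}(Y_i)$ is connected and lies in $\{f>M\}$, so it lies in a single leg of $X$. Every leg of $X$ occurs in this way, because a point of $Z$ over its tip has $g\circ\beta>2M$. The four sets therefore lie in four different legs.

Let $\gamma$ be an arc of $\mathcal R_g$ that meets two different $Y_i$. The connected set $\alpha\beta^{-1}(\gamma)$ meets two different legs of $X$, so it contains $o$. Equivalently, the connected set $K=\beta\alpha^{-1}(o)$ meets $\gamma$.

In particular, $K$ meets the arc formed by the two legs at $o'$, and the arc formed by the legs at $u_\pm$. These arcs lie in different components of $\mathcal R_g\setminus\{y_+(h),y_-(h)\}$. So $K$ contains $y_+(h)$ or $y_-(h)$, where $g=M$. Since $f(o)=0$, this contradicts the assumption on $\alpha,\beta$ and proves (4).

For $h=\epsilon/2$, we have $M=\epsilon_f+w/2+\epsilon$, which is the bound in Theorem 2.1(ii) for Lipschitz $g$. For $h=3\epsilon/4$, we have $M=\epsilon_f+(2w+5\epsilon)/4$. Together with (3), this proves the optimality of Theorem 2.2, and completes the proof of Theorem 3.1. □

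## 4. Discussion and conclusion

We determined the exact worst-case error of 0-dimensional signatures computed through a finite graph approximation of a compact geodesic space. That error is the same for trees as for general spaces. For metric trees, the hypotheses of [13] control the whole Reeb graph in the universal distance, with a bound no larger than the original one for diagrams. When $c$ and $\epsilon$ are known, the filtration of Section 2.3 removes the dependence on edge weights and reduces the metric part of the worst-case error for arbitrary $g$ by a factor of at least three.

Two constants remain undetermined. For general geodesic spaces and arbitrary $g$, the optimal bound on $d_{\mathrm U}$ lies between $\epsilon_f+c\rho$ and $\epsilon_f+c(w/2+2\epsilon)$. We also do not know whether the bound for the normalized centrality is optimal.

## References

[1] U. Bauer, H.B. Bjerkevik, B. Fluhr, Tight quasi-universality of Reeb graph distances, arXiv:2112.00720.

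[2] U. Bauer, C. Landi, F. Mémoli, The Reeb graph edit distance is universal, Found. Comput. Math. 21 (2021) 1441–1464.

[3] E. Berger, P. Seymour, Bounded-diameter tree-decompositions, Combinatorica 44 (2024) 659–674.

[4] M. Carrière, S. Oudot, M. Ovsjanikov, Local signatures using persistence diagrams, preprint (2015).

[5] F. Chazal, V. de Silva, M. Glisse, S. Oudot, The Structure and Stability of Persistence Modules, Springer, 2016.

[6] F. Chazal, L.J. Guibas, S.Y. Oudot, P. Skraba, Scalar field analysis over point cloud data, Discrete Comput. Geom. 46 (2011) 743–775.

[7] T.K. Dey, D. Shi, Y. Wang, Comparing graphs via persistence distortion, arXiv:1503.07414 (2015).

[8] R. Diestel, M. Müller, Connected tree-width, Combinatorica 38 (2018) 381–398.

[9] D. Morozov, K. Beketayev, G. Weber, Interleaving distance between merge trees, 2013.

[10] S. Oudot, L. Waas, Function-Rips complexes in persistent homotopy theory: Stability and persistent Latschev theorems, arXiv:2603.23460 (2026).

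[11] M. Pegoraro, A. Conforti, M. Carrière, Building confidence regions for Reeb graphs using the interleaving distance, arXiv:2607.08458 (2026).

[12] E. Solomon, Stability of extended functional persistence in dimensions zero and one, arXiv:1804.09035 (2018).

[13] R. Vandaele, B. Rieck, Y. Saeys, T. De Bie, Stable topological signatures for metric trees through graph approximations, Pattern Recognit. Lett. 147 (2021) 85–92.
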